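\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ex}{\mathrm{e}}

\title{\LARGE \bf A Short Proof of Ultimate Boundedness for Critic-Only Integral Reinforcement Learning with Non-Vanishing Variable Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Integral reinforcement learning (IRL) tunes a tracking controller online without a model of the drift. Mishra and Ghosh gave a critic-only IRL update law with variable gains for systems with saturating actuators. Their argument for its uniform ultimate boundedness (UUB) uses a joint Lyapunov function, two cases and repeated completion of squares. This paper gives a shorter proof from two separate scalar inequalities. It uses their assumptions, chiefly that the optimal control makes the norm of the augmented state decay exponentially and that a gain matrix is positive definite. Saturation then bounds the state for arbitrary weights, after which the update law is a damped linear equation with bounded inputs. The original residual set for the weights is bounded in time only if the error-dependent gain stays away from zero while the stabilizing term is on. UUB of the weights is proved here under that same requirement. An example with divergent weights shows that the requirement cannot be omitted.
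\end{abstract}

\section{Introduction}
Adaptive dynamic programming approximates the solution of the Hamilton-Jacobi-Bellman (HJB) equation by a neural network (NN), called the critic. Actuator limits can be included through a non-quadratic control cost \cite{abu}. Tracking with unknown drift can be treated by applying integral reinforcement learning (IRL) to a system augmented with the reference \cite{modares}. To dispense with an initial stabilizing controller, a term that switches on when a Lyapunov function fails to decrease was added to the critic update in \cite{dierks} and \cite{liu}.

Mishra and Ghosh \cite{mg} combined these ingredients with variable learning rates. Their main result \cite[Thm.~3.1]{mg} asserts uniform ultimate boundedness (UUB) of the state and the weight error. The argument, adapted from \cite{liu}, expands the HJB error and the optimal control about the ideal weights and differentiates a joint Lyapunov function. It then treats the two positions of the switch separately and absorbs the cross terms by completing squares. The same function and the same two cases appear in \cite{mg2}.

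The cross terms disappear if the state is bounded first and the weights afterwards. This order is familiar from cascade systems \cite{khalil}, and a critic is analysed under an assumed state bound in \cite{osinenko}. The weight estimate below is the classical argument for leakage scaled by an error signal, due to Narendra and Annaswamy \cite{narendra}. Two ingredients are kept from \cite{mg} and derived again here: the comparison of two saturated controls, and the quadratic form in the robustness gains. The contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{mg} and its condition on the gain matrix, the state and the weight error are each shown to decrease outside an explicit residual set, the latter whenever the error-dependent gain is positive. No joint Lyapunov function, expansion of the HJB error or bound on the approximation error is needed.
\item UUB is deduced when this gain has a positive lower bound while the stabilizing term is on. This covers every solution for which the residual sets of \cite{mg} stay bounded.
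\item The gain inequality in the proof of \cite{mg} is shown to be insufficient if it holds only at each instant, without a uniform margin. Hence the theorem is false if it is read with no condition on the variable gain.
\end{itemize}
Section~\ref{prelim} sets up the tracking problem and the critic. Section~\ref{main} recalls the update law and gives the complete stability proof. Section~\ref{example} contains the example, on which the proof does not depend, and Section~\ref{concl} concludes.

\section{Tracking problem and critic approximation}\label{prelim}
\subsection{Preliminaries}
Consider a plant $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and a reference $\dot x_d=H(x_d)$. With $e=x-x_d$, the augmented state $z=(e,x_d)$ obeys
\begin{equation}
\dot z=F(z)+G(z)u,
\label{aug}
\end{equation}
where
\[
F=\begin{pmatrix}f(x)-H(x_d)\\ H(x_d)\end{pmatrix},\qquad
G=\begin{pmatrix}g(x)\\0\end{pmatrix}.
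\]
Norms are Euclidean or induced, and $y_+=\max(y,0)$.

\begin{assumption}\label{a1}
\textnormal{The maps $f,g,H$ are locally Lipschitz, and $\|g(x)\|\le g_M$.}
\end{assumption}

The cost is $\int_0^\infty \ex^{-\gamma t}[Q(z)+U(u)]\,dt$, where $\gamma\ge0$, $Q(z)=z^\top Q_1z$ with $Q_1$ positive definite, and
\begin{equation}
U(u)=2u_m^2\sum_{i=1}^m R_i\int_0^{u_i/u_m}\tanh^{-1}y\,dy .
\label{U}
\end{equation}
Here $u_m$ is the actuator limit and $R=\diag(R_i)$ is positive definite. The value function $V^*$ and the optimal control $u^*$ satisfy the HJB equation
\begin{equation}
\begin{gathered}
(\nabla V^*)^\top(F+Gu^*)-\gamma V^*+Q+U(u^*)=0,\\
u^*=-u_m\tanh\big(R^{-1}G^\top\nabla V^*/(2u_m)\big).
\end{gathered}
\label{hjb}
\end{equation}

\subsection{Critic network}
Write $V^*=W^\top\vartheta+\varepsilon$, with a $C^1$ regressor $\vartheta:\mathbb R^{2n}\to\mathbb R^{N_1}$, ideal weights $W$ and approximation error $\varepsilon$. An estimate $\hat W$, with error $\tilde W=W-\hat W$, generates the applied control
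\begin{equation}
\hat u=-u_m\tanh\tau,\qquad
\tau=\frac{1}{2u_m}R^{-1}G^\top\nabla\vartheta^\top\hat W .
\label{uhat}
\end{equation}
The vector $\tau$ is denoted $\tau_2$ in \cite{mg}.

\section{Variable gain integral reinforcement learning and its stability}\label{main}
\subsection{Integral form of the HJB error}
Fix a reinforcement interval $T>0$. For a signal $y$, put
\[
\mathcal I[y](t)=\int_{t-T}^t \ex^{-\gamma(\sigma-t+T)}y(\sigma)\,d\sigma .
\]
With $\Delta\vartheta=\ex^{-\gamma T}\vartheta(z(t))-\vartheta(z(t-T))$, the HJB error is
\begin{equation}
\hat e=\hat I+\Delta\vartheta^\top\hat W,\qquad \hat I=\mathcal I[Q+U(\hat u)].
\label{ehat}
\end{equation}
Let $m_s=1+\|\Delta\vartheta\|^2$. The normalized regressors $\varphi=\Delta\vartheta/m_s$ and $\bar\vartheta=\Delta\vartheta/m_s^2$ have norm at most $1/2$.

\subsection{Online update law}
Let $\Sigma=z^\top(F+G\hat u)=z^\top\dot z$. Set $\Xi=1$ if $\Sigma\ge0$ and $\Xi=0$ otherwise. The variable gains are $g_1=|\hat e|^{q_2}$ and $g_2=|\Sigma|^{k_2}$, where $q_2,k_2>0$. The update law \cite[Eq.~(25)]{mg} is
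\begin{equation}
\begin{split}
\dot{\hat W}={}&-\alpha g_1\bar\vartheta\hat e+\alpha s\\
&+\alpha g_1\big((K_1\varphi^\top-K_2)\hat W-\bar\vartheta\,\mathcal I[\hat W^\top M]\big),
\end{split}
\label{law}
\end{equation}
with constants $\alpha>0$, $K_1\in\mathbb R^{N_1}$, $K_2\in\mathbb R^{N_1\times N_1}$, and
\begin{align*}
s&=\tfrac12 g_2\Xi\,\nabla\vartheta\, G\diag(\sech^2\tau_i)\,G^\top z,\\
M&=u_m\nabla\vartheta\, G\,(\tanh\tau-\sgn\tau).
\end{align*}
The vector $s$ is the stabilizing term. By \eqref{uhat},
\begin{equation}
\hat W^\top M=-2u_m^2\sum_{i=1}^mR_i|\tau_i|(1-\tanh|\tau_i|).
\label{WM}
\end{equation}

By \eqref{WM} and $g_2\Xi=\Sigma_+^{k_2}$, the closed loop is a delay equation whose right side is continuous and bounded on bounded sets. For such equations, every continuous history on $[-T,0]$ gives a solution, and a solution can be continued as long as it stays bounded \cite[Ch.~2]{hale}. All solutions below are maximal. Uniqueness is not needed.

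\subsection{Stability proof}
\begin{assumption}\label{a2}
\textnormal{$\|W\|\le W_M$ and $\|\nabla\vartheta\|\le b_{\vartheta z}$.}
\end{assumption}
\begin{assumption}\label{a3}
\textnormal{$z^\top(F+Gu^*)\le-\lambda\|z\|^2$ for some $\lambda>0$.}
\end{assumption}
\begin{assumption}\label{a4}
\textnormal{The least eigenvalue $\mu$ of
\[
P=\begin{pmatrix}1&-K_1^\top/2\\-K_1/2&(K_2+K_2^\top)/2\end{pmatrix}
\]
is positive.}
\end{assumption}

Assumptions \ref{a1}--\ref{a3} are contained in Assumptions 1--5 of \cite{mg}, where $L_2=\|z\|^2/2$ and $\lambda=\lambda_{\min}(\Lambda)$. Assumption~\ref{a4} is used in the proof in \cite{mg}, which needs $\lambda_{\min}(M_1)>0$ for the matrix $M_1=g_1P$. Define
\begin{align*}
\rho&=2\sqrt m\,u_mg_M/\lambda,\\
b&=\tfrac12(\lambda\rho^2/4)^{k_2}\,b_{\vartheta z}g_M^2\rho,\\
c(Z)&=(1+\|K_1\|+\|K_2\|)W_M+T(\|Q_1\|Z^2+2u_m^2\tr R).
\end{align*}

The proof in \cite{mg} imposes one more condition, after its Eq.~(43). When $\Xi=1$ it requires, for a fixed $l_2\in(0,1)$,
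\begin{equation}
\mathcal Q:=\frac{g_2^2\|G\diag(\sech^2\tau_i)G^\top\nabla\vartheta^\top\|^2}{16\,l_2\lambda}<\mu g_1 .
\label{point}
\end{equation}
The radius obtained there for $\tilde W$ is at least $\rho\sqrt{\lambda/(5\mu g_1)}$, as is seen by putting $\mathcal Q_1\ge\lambda\rho^2/4$ and $\|\varphi\|\le1/2$ in \cite[Eqs.~(46)--(47)]{mg}. That radius is therefore bounded in time only if, for some $\delta>0$,
\begin{equation}
\mu g_1(t)\ge\delta\quad\text{whenever }\Xi(t)=1 .
\label{margin}
\end{equation}
Only \eqref{margin} is used below, and only in part (c).

A family of solutions is called UUB here if, for each ball of initial histories, there are $B$ and $t_1$ such that all members starting in the ball satisfy $\|(z,\tilde W)\|\le B$ for $t\ge t_1$. It is globally UUB if $B$ can be chosen independently of the ball (cf.\ \cite[Def.~4.6]{khalil}).

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a4}, every solution of \eqref{aug}, \eqref{uhat}, \eqref{law} exists for all $t\ge0$, and the following hold.

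(a) $\|z\|$ decreases whenever it exceeds $\rho$, and
\[
\|z(t)\|\le\rho+(\|z(0)\|-\rho)_+\,\ex^{-\lambda t}.
\]

(b) If $g_1(t)>0$ and $\|z\|\le Z$ on $[t-T,t]$, then $\|\tilde W\|$ decreases at time $t$ whenever it exceeds $c(Z)/\mu+b\Xi/(\mu g_1)$.

(c) The solutions that satisfy \eqref{margin} with a given $\delta$ are UUB. Explicitly, if $t_0\ge0$, $\|z\|\le Z$ on $[t_0-T,\infty)$ and $r=c(Z)/\mu+b/\delta$, then for $t\ge t_0$
\begin{equation}
\|\tilde W(t)\|\le r+(\|\tilde W(t_0)\|-r)_+\,\ex^{-\alpha\mu\int_{t_0}^tg_1}.
\label{Wbound}
\end{equation}
The solutions with $\mu g_1\ge\delta$ at all times are globally UUB.
\end{theorem}

\begin{proof}
One comparison is used twice. If a $C^1$ vector $y$ satisfies $y^\top\dot y\le-\omega(t)\|y\|(\|y\|-r)$ with $r>0$, then $v=(\|y\|-r)_+^2$ satisfies $\dot v\le-2\omega v$. Hence
\begin{equation}
\|y(t)\|\le r+(\|y(t_0)\|-r)_+\,\ex^{-\int_{t_0}^t\omega}.
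\label{comp}
\end{equation}

\emph{State.} The entries of $\hat u$ and $u^*$ lie in $[-u_m,u_m]$. Thus, whatever the weights are, Assumption~\ref{a3} gives
\begin{equation}
\begin{split}
\Sigma=z^\top\dot z&=z^\top(F+Gu^*)+z^\top G(\hat u-u^*)\\
&\le-\lambda\|z\|(\|z\|-\rho).
\end{split}
\label{state}
\end{equation}
With \eqref{comp}, this proves (a). It also shows that $\Xi=1$ forces $\|z\|\le\rho$ and $0\le\Sigma\le\lambda\rho^2/4$. Therefore $\|s\|\le b\Xi$.

\emph{Weights.} Substitute \eqref{ehat} in \eqref{law} and use $\bar\vartheta\Delta\vartheta^\top=\varphi\varphi^\top$:
\begin{equation}
\dot{\hat W}=-\alpha g_1(D\hat W+\bar\vartheta J)+\alpha s,
\label{linear}
\end{equation}
where
\[
D=\varphi\varphi^\top-K_1\varphi^\top+K_2,\qquad J=\mathcal I[Q+U(\hat u)+\hat W^\top M].
\]
For any $y$, the number $y^\top Dy$ is the quadratic form of $P$ at $(\varphi^\top y,y)$, so $y^\top Dy\ge\mu\|y\|^2$. The integrals in \eqref{U} lie in $[0,\ln2]$, and in \eqref{WM}
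\[
0\le|\tau_i|(1-\tanh|\tau_i|)=2|\tau_i|/(\ex^{2|\tau_i|}+1)\le1 .
\]
So $U(\hat u)$ and $-\hat W^\top M$ both lie in $[0,2u_m^2\tr R]$. If $\|z\|\le Z$ on $[t-T,t]$, it follows that $\|DW+\bar\vartheta J\|\le c(Z)$. Putting $\hat W=W-\tilde W$ in \eqref{linear} now gives
\begin{equation}
\tilde W^\top\dot{\tilde W}\le-\alpha\|\tilde W\|\big(\mu g_1\|\tilde W\|-c(Z)g_1-b\Xi\big).
\label{weight}
\end{equation}
This proves (b). By (a), the value $Z_0=\max(\rho,\max_{[-T,0]}\|z\|)$ can serve as $Z$ at all times. Above $c(Z_0)/\mu$, the norm $\|\tilde W\|$ then grows at rate at most $\alpha b$, so solutions exist for all time.

\emph{Ultimate bound.} Condition \eqref{margin} says that $\Xi\le\mu g_1/\delta$. The right side of \eqref{weight} is then at most $-\alpha\mu g_1\|\tilde W\|(\|\tilde W\|-r)$, and \eqref{comp} gives \eqref{Wbound}. The choice $t_0=0$, $Z=Z_0$ proves UUB. By (a), one may also take $Z=\rho+1$, with a $t_0$ that depends only on the initial ball. Then $r$ is independent of the ball. If $\mu g_1\ge\delta$ at all times, the last term of \eqref{Wbound} decays at rate at least $\alpha\delta$, uniformly over the ball. This proves global UUB.
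\end{proof}

Parts (a) and (b) have the form in which \cite{mg} reaches its conclusion, namely decrease outside residual sets that may depend on the instantaneous gains. The joint function $L=\|z\|^2/2+\|\tilde W\|^2/(2\alpha)$ used there is also covered. Adding \eqref{state} to $1/\alpha$ times \eqref{weight} shows that, at each instant with $g_1>0$, $\dot L<0$ outside a bounded set. The comparison with constant learning rates that follows the theorem in \cite{mg} is a separate claim and is not considered here.

The proof uses only that $g_1$ is continuous and nonnegative. Suppose that it is replaced by $|\hat e|^{q_2}+l$ with $l>0$, an offset used in the related laws of \cite{mg2} and \cite{mg3}. Then $\mu g_1\ge\mu l$, so Assumptions \ref{a1}--\ref{a4} alone give global UUB.

\section{Example with vanishing gain}\label{example}
This section shows that neither restriction in Theorem~\ref{thm}(c) can simply be deleted. The plant is built from a prescribed value function, by the converse optimality method used in \cite{doyle} and, against a different learning scheme, in \cite{osinenko}. The bounds of \cite{mg} on $\varepsilon$ and $\nabla\varepsilon$ are understood on a compact region containing the state trajectory.

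\begin{proposition}
There is a closed loop \eqref{aug}, \eqref{uhat}, \eqref{law} that satisfies Assumptions \ref{a1}--\ref{a4} and Assumptions 1--5 of \cite{mg}, and has

(i) a solution along which \eqref{point} holds at every time and $\|\hat W\|\to\infty$;

(ii) solutions that satisfy \eqref{point} and \eqref{margin}, with the same state trajectory and arbitrarily large $\lim_{t\to\infty}\|\hat W\|$.
\end{proposition}

\begin{proof}
Take $n=2$, $m=N_1=1$, $K_1=0$, $k_2=1/2$ and $u_m=R=\gamma=T=\alpha=q_2=K_2=1$, so that $\mu=1$. Let $H(x_d)=-x_d$ and $Q=\|x\|^2+\|x_d\|^2$. Write $w=\hat W$.

\emph{Plant.} Put $\Phi(y)=U(\tanh y)=2(y\tanh y-\ln\cosh y)$ and
\[
V=Q/3+\psi(x_2),\qquad \psi(y)=\int_0^1\Phi(\sigma y)\,d\sigma .
\]
Then $y\psi'+\psi=\Phi$. Since $\Phi'(y)=2y\sech^2y$, we have $V_{x_2}=\nu(x_2)x_2$ with $\nu$ smooth and $2/3\le\nu\le4/3$. For a smooth $\chi$ compactly supported in $\{x_2>0\}$, to be chosen below, set
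\[
g=(0,2/\nu)+\chi\cdot(V_{x_2},-V_{x_1}),\qquad f=-x+g\tanh x_2 .
\]
Then $g^\top\nabla_xV=2x_2$, the field $g$ is bounded and nowhere zero, and $\|f\|\le(1+g_M)\|x\|$. The control in \eqref{hjb} is $u^*=-\tanh x_2$. It gives $\dot z=-z$, so $V$ solves \eqref{hjb}, $\Lambda=I$ and $\lambda=1$.

The function $V$ is the value function. Indeed, every control satisfies $\frac{d}{dt}(\ex^{-t}V)+\ex^{-t}(Q+U)\ge0$, with equality for $u^*$. Moreover $0\le V\le Q/3+2$, so finite cost forces $\liminf\ex^{-t}V=0$.

\emph{State trajectory.} On the segment $x_2=1$, $1/4\le x_1\le1/2$, put $\xi=1/2-x_1$, $h=\xi^6/x_1$ and
\[
d=\tfrac12(x_1+h,1)\cdot\nabla_xV=\tfrac13(x_1^2+\xi^6+1)+\tfrac12\psi'(1).
\]
Here $x_1^2+\xi^6\le1/4$, $0<\psi'(1)\le\Phi(1)$ and $\ln\cosh1>5/12$. Hence $0<d<\tanh1$, and $\tanh\tau=\tanh1-d$ defines a smooth function $\tau(x_1)>0$. The vectors $(x_1+h,1)/d$ and $(0,2/\nu)$ both have inner product $2$ with $\nabla_xV$. So $\chi$ can be chosen to make $g=(x_1+h,1)/d$ on the segment.

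The input $-\tanh\tau$ then gives $\dot x=(h,0)$. With $x_d=0$, the coordinate $x_1$ increases to $1/2$ as $t\to\infty$, and $\Sigma=\xi^6>0$. Along this motion, $\hat I$ and $J$ are determined by \eqref{U} and \eqref{WM}. They are smooth functions of the current $x_1$ on $[x_0,1/2]$, for $x_0$ close to $1/2$.

\emph{Weight.} The regressor will be chosen so that, along this motion,
\begin{equation}
w\,g^\top\nabla_x\vartheta=2\tau,\qquad w\,\Delta\vartheta=\xi^6-\hat I .
\label{match}
\end{equation}
These identities make $\hat u=-\tanh\tau$ and $\hat e=\xi^6$. They turn \eqref{linear} into the scalar equation
\begin{equation}
\frac{d(w^2)}{dx_1}=2x_1\big(\kappa\xi^{-3}-w^2-E\big),
\label{wode}
\end{equation}
where $\kappa=\tau\sech^2\tau\;g^\top x>0$ and $E=(w\varphi)^2+w\bar\vartheta J$, evaluated at $\Delta\vartheta=(\xi^6-\hat I)/w$. The function $E(x_1,w)$ is smooth and bounded for $w>0$, because $|w\varphi|$ and $|w\bar\vartheta|$ are at most $|\xi^6-\hat I|$.

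Define $w$ by \eqref{wode} and $w(x_0)=1$. For $x_0$ close enough to $1/2$, the right side is positive whenever $w=1$. So $w\ge1$ exists on $[x_0,1/2)$. The integrating factor $\ex^{x_1^2}$ gives $\xi^2w^2\to\kappa(1/2)/2>0$, and thus $w\to\infty$. Also, $(1/w)'=-(w^2)'/(2w^3)$ has a finite limit. Hence $1/w$ and $p=(\hat I-\xi^6)/w$ extend to $C^1$ functions on $[x_0,1/2]$.

\emph{Regressor.} Let $\pi$ be the time-one map of $\dot x_1=h$. It maps $[x_0,1/2]$ into itself, and $0<\pi'\le1$ because $h'\le0$. Therefore
\[
a=\sum_{j\ge0}\ex^{-j}\,p\circ\pi^{j+1}
\]
is $C^1$, and $\ex^{-1}a\circ\pi-a=-p\circ\pi$. Put $\beta=2\tau d/w-(x_1+h)a'$. Extend $a$ to a $C^1$ function and $\beta$ to a continuous function on $\mathbb R$. Define
\[
\vartheta=\eta(x)\Big(a(x_1)+\int_{x_1}^{x_1+x_2-1}\beta(\sigma)\,d\sigma\Big),
\]
where $\eta$ is smooth, equals $1$ near the segment, and has compact support in $\{x_2>0\}$. Then $\vartheta$ is $C^1$ and bounded, with bounded gradient. For any $W$, the error $\varepsilon=V-W\vartheta$ and its gradient are bounded on compact sets. On the segment, $\vartheta=a$ and $\nabla_x\vartheta=(a',\beta)$. If $x_1(-1)=x_0$, then \eqref{match} holds for $t\ge0$, so the constructed motion solves the closed loop.

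Along it, $\mu g_1=\xi^6$ and $\mathcal Q=O(\xi^6/w^2)$. So \eqref{point} holds from some time on. Taking that time as the initial time proves (i).

For (ii), take $x_d=0$ and $x=(\ex^{-t},0)$. The regressor vanishes near this path, so $\hat u=0$ and $\dot x=-x$ for any weights. Here $\Xi=\mathcal Q=0$ and $\hat e=C\ex^{-2t}$ with a constant $C>0$, so \eqref{point} and \eqref{margin} hold. Equation \eqref{linear} reads $\dot w=-\hat e w$. Thus $w\to w(0)\ex^{-C/2}$, where $w(0)$ is arbitrary.
\end{proof}

\section{Conclusion}\label{concl}
The stability theorem of \cite{mg} has been reduced to the two inequalities \eqref{state} and \eqref{weight}. The first shows that the state bound comes from saturation and the assumed decay under the optimal control, and does not depend on the update law. The second gives UUB of the weights when the gain matrix is positive definite and the error-dependent gain stays away from zero while the stabilizing term is on. The original residual sets need this last requirement as well, and without it the weights can diverge. It is a condition on the trajectory, which a constant offset in the gain makes automatic.

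\end{document}
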